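# Sharp Ripple Criterion and Global Stability of Average Current-Mode Controlled Buck Converter at High Switching Frequency

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact switching model of a buck converter under average current-mode control is analyzed. The modulator is latched, conduction is continuous, and the load is a strictly passive linear network of any order. The compensator is a PI stage followed by any positive combination of first-order lags. All results hold at sufficiently high switching frequency, with the lag poles kept in fixed ratios to it.

One ripple measurement is shown to certify the whole duty cycle range. If, at one duty cycle $D$, the peak-to-peak ripple of the compensator output is at most $\sqrt{1+D(1-D)}-1$ times the ramp amplitude, the converter is locally stable at every duty cycle. If the ratio is at least $2D(1-D)$, it is unstable at some duty cycle. Both bounds are sharp.

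For lag poles at or above the switching frequency, the converter is *globally* asymptotically stable at every duty cycle if and only if the ramp slope is at least the supremum of the S plot. Duty cycle saturation and integrator windup are included. For arbitrary lag poles, an explicit larger ramp gives global stability. For a single pole below 0.19 times the switching frequency, a period-three orbit shows that the equivalence fails.

## 1 Introduction

Design rules for average current-mode control (ACMC) limit the ripple at the modulator input relative to the ramp [1, 2]. A ripple index has also been proposed to predict period-doubling bifurcation (PDB) in voltage-mode control [3]. Fang [4] derived the exact PDB boundary of ACMC, called the S plot. At a fixed duty cycle, he found an unstable window of the compensator pole, although the ripple grows steadily with that pole. He concluded that stability and ripple size are unrelated. Closed-form boundaries and further objections to the ripple index appear in [5].

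These results are small-signal. They do not say whether the converter reaches its periodic orbit after start-up or a load step, when pulses are skipped and the integrator winds up. Sufficient conditions for large-signal stability of pulse-width modulated systems are given in [6–8], and for cycle-by-cycle current control in [9, 10]. These works do not determine the least ramp that globally stabilizes an ACMC converter with its integrator, compensator pole and load.

Both questions are treated here over the *whole duty cycle range*, under the assumptions of Section 2. There are four contributions. First, the supremum $S_*$ of the S plot is shown to be the exact boundary of local stability over this range. Second, sharp upper and lower bounds relate $S_*$ to the ripple size at any one duty cycle. They do not depend on the order of the compensator or the load. Third, $S_*$ is also the exact boundary of *global* stability when the compensator poles are at or above the switching frequency. Fourth, an explicit globally stabilizing ramp is given for arbitrary poles, and an example shows that the third result needs a restriction on the poles.

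The large-signal proof uses a multiplier of the Popov and Zames–Falb type [11, 12]. Multiplier theory does not apply directly, because the sampling instant moves with the duty cycle. The main step, Lemma 2, bounds this effect at all amplitudes with no loss at the PDB boundary.

## 2 Operation of ACMC

Let $\omega_s=2\pi/T$ be the switching frequency, and let $q(t)\in\{0,1\}$ be the switch signal. Conduction is continuous at all times, as in a synchronous converter. The inductor current $i_L$ is the response of $1/(sL+Z(s))$ to $v_sq$. The impedance $Z$ contains the capacitors, the parasitic resistances and the load. It is rational, proper and stable, with $\operatorname{Re}Z(j\omega)>0$ for all real $\omega$.

The error $v_c-R_si_L$ is amplified by

$$H_c(s)=\frac{K_c(1+s/\omega_z)}{s}\sum_i\frac{w_i}{1+s/\omega_i},\qquad w_i>0,\quad\sum_iw_i=1. \tag{1}$$

The sum is finite and all parameters are positive. One term gives the type-II compensator of [4]. The integrator is not clamped, and all other modes of the circuit are stable.

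The compensator output $y$ is compared with a ramp that rises from 0 to $V_h=mT$ in each cycle. The switch turns on at the clock. It turns off at the first instant when $y$ does not exceed the ramp, and stays off until the next clock. The duty cycle $d_n$ may take any value in $[0,1]$.

Because of the integrator, a $T$-periodic orbit has duty cycle $D=v_cZ(0)/(R_sv_s)$. "At every duty cycle" means for every $v_c$ with $0<D<1$, at fixed $v_s$. Let $D'=1-D$ and

$$k=\frac{K_cR_sv_s}{\omega_zL},\qquad Y(s)=\frac1{s+Z(s)/L},\qquad\Gamma(s)=(s+\omega_z)Y(s).$$

Then $Y$ is stable, $\operatorname{Re}Y(j\omega)>0$, $\Gamma(0)>0$ and $\Gamma(\infty)=1$.

**Assumption (H).** The data $L$, $Z$, $\omega_z$, $w_i$ and $p_i=\omega_iT$ are fixed, and $T<T_0$. Here $T_0>0$ is a sufficiently small number that depends only on these data.

In particular, $T_0$ does not depend on $k$, $m$, $D$ or the initial state. Its existence is part of each theorem, but its value is not computed.

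Fix a physical unit of time and put $\varepsilon=T$. From now on, time is measured in units of $T$, voltage in units of $kT$, and slopes in units of $k$. Thus $V_h=m$, and the transfer function from $q$ to $-y$ is

$$G(s)=\frac{F(s)\Gamma(s/\varepsilon)}{s},\qquad F(s)=\sum_i\frac{w_ip_i}{s+p_i}. \tag{2}$$

Positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on the fixed data.

Let $q^0$ be the periodic switch signal with duty cycle $D$. Let $y^0$ be the periodic response to it, with the integrator constant chosen so that $y^0(D)=mD$. The *ripple size* is

$$R(D)=\max y^0-\min y^0.$$

It does not depend on $m$.

## 3 Exact Sampled-Data Analysis

### 3.1 Fast and Slow Parts of the Loop

Write the impulse response of $G$ as $g=g_f-g_s$, where $g_f(t)=\sum_iw_i(1-e^{-p_it})$. Put $b=\dot g_s$. Define the rational function $G^*(z)=\sum_{l\ge1}g(l)z^{-l}$, and define $G_f^*$ and $G_s^*$ in the same way.

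**Lemma 1.** *Under (H):*

(i) $b(0)=0$, $\ \int_0^\infty|b|+\sum_{l\ge1}|b(l)|\le C$, *and* $\sum_{l\ge1}\sup_{|t-l|\le1}|\dot b(t)|\le C\varepsilon$.

(ii) *For fixed $\omega_*\in(0,\pi)$, $G_s^*(e^{j\omega})$ and its first two derivatives are $O(\varepsilon)$ on $[\omega_*,\pi]$.*

(iii) $(1-e^{-j\omega})G^*(e^{j\omega})=\Gamma(j\omega/\varepsilon)+O(\omega)$ *on* $[0,\pi]$.

*Proof.* Let $\upsilon$ be the impulse response of the stable, strictly proper function $1-\Gamma$. Then $b$ is the convolution of $\dot g_f$ with $\varepsilon\upsilon(\varepsilon t)$. Hence $b(0)=0$ and

$$|b(t)|\le C\varepsilon e^{-c\varepsilon t},\qquad|\dot b(t)|\le C\varepsilon e^{-ct}+C\varepsilon^2e^{-c\varepsilon t},$$

which gives (i).

For (ii), take a fixed rectangle in $|\operatorname{Im}s|\le\omega_*/2$ that encloses 0 and all $-p_i$. For small $\varepsilon$ it encloses every pole of $G$, so

$$G_s^*(z)=\frac1{2\pi j}\oint\frac{e^s}{z-e^s}\,\frac{F(s)(1-\Gamma(s/\varepsilon))}{s}\,ds.$$

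On the rectangle, $1-\Gamma(s/\varepsilon)=O(\varepsilon)$, and $e^{j\omega}-e^s$ is bounded away from zero.

The left side of (iii) equals $\int_0^\infty\dot g(t)e^{-j\omega\lceil t\rceil}dt$. By (i), replacing $\lceil t\rceil$ with $t$ changes it by $O(\omega)$. The result is $F(j\omega)\Gamma(j\omega/\varepsilon)$, and $F(j\omega)=1+O(\omega)$. □

For a single pole $p$, the following notation is used:

$$\alpha=e^{-p},\quad\beta=1-\alpha,\quad W(d)=\frac{1-e^{-pd}}{\beta},\quad\kappa(d)=W(d)-d,\quad\sigma(x)=\frac{1-e^{-x}}{x}.$$

The function $\kappa$ has $\kappa''<0$ and vanishes at 0 and 1. Therefore $cDD'\le\kappa(D)\le CDD'$. Chebyshev's integral inequality, applied to $\sigma(x)=\int_0^1e^{-xt}dt$, gives

$$\sigma(pD)\sigma(pD')\le\sigma(p). \tag{3}$$

Let $\xi$ be the filtered switch signal, so that $\dot\xi=p(q-\xi)$. Its periodic solution has $\xi^0(D)=W(D)$ and $\xi^0(0)=1-W(D')$. The zero-mean primitive of $q^0-D$ is bounded by $DD'/2$. Integration by parts and Lemma 1(i) then give

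$$-\dot y^0(t)=\sum_iw_i\big(\xi_i^0(t)-D\big)+O(\varepsilon DD'). \tag{4}$$

### 3.2 The Supremum of the S Plot Is the Local Stability Boundary

Define

$$S_*=-G^*(-1),\qquad S_f=-G_f^*(-1)=\frac12\sum_iw_i\tanh\frac{p_i}2. \tag{5}$$

By Lemma 1(ii), $S_*=S_f+O(\varepsilon)$. In this notation, the S plot of [4] at the pole $-1$ is

$$S(D)=S_*+\dot y^0(D)=S_*-\sum_iw_i\kappa_i(D)+O(\varepsilon DD').$$

Closed forms of this kind appear in [5]. Under (H), $S(D)<S_*$, and $S(D)\to S_*$ as $D\to0$ or $1$. Hence $S_*=\sup_DS(D)$.

The number $S_*$ can also be measured. Drive the switch by a 50% square wave of period $2T$, with the reference set for $D=1/2$. The steady-state down-slope of $y$ at turn-off is

$$\frac12\sum_{l\ge1}(-1)^{l-1}\big(g(l)-g(l-1)\big)=S_*.$$

**Theorem 1.** *Assume (H). If $m\ge S_*$, the $T$-periodic orbit exists and is locally exponentially stable at every duty cycle. If $0<m<S_*$, then for $D$ near 0 or 1 the orbit exists and has a real pole less than $-1$.*

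*Proof.* For each pole, (3) gives

$$\int_0^D(\xi^0-D)\,dt=DD'\Big(1-\frac{\sigma(pD)\sigma(pD')}{\sigma(p)}\Big)\ge0.$$

Since $\xi^0$ increases on $[0,D]$, the integral over $[t,D]$ is also nonnegative. By (4), $y^0(t)-mt\ge(m-C\varepsilon)(D-t)$ for $0\le t<D$. Thus, for $m\ge S_*$, the first crossing is at $D$ and is transversal. The same holds for any $m>0$ if $DD'$ is small, because $\dot y^0=O(DD')$.

Apart from cancelled stable modes, the sampled-data poles are the roots of

$$a+G^*(z)=0,\qquad a=m-\dot y^0(D)>m.$$

This is the linearized switching condition [4, Eq. (7)]. If $m<S_*$, then $a<S_*$ for small $DD'$. The left side is then negative at $z=-1$ and positive at $z=-\infty$. This proves the second claim.

Next, $G^*(e^{j\omega})\notin(-\infty,0]$ for $0<\omega<\pi$. With $\nu=\omega/\varepsilon$, Lemma 1(iii) gives

$$\omega G^*(e^{j\omega})=(\nu-j\omega_z)Y(j\nu)+O(\omega).$$

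The first term is nonzero, has argument in $(-\pi,\pi/2)$, and tends to $-j$ as $\nu\to\infty$. It therefore stays a positive distance from $(-\infty,0]$. This settles $\omega\le\omega_*$, for some $\omega_*$ independent of $\varepsilon$. For a single pole,

$$\operatorname{Im}G_f^*(e^{j\omega})=-\sin\omega\Big(\frac1{2x}-\frac{\alpha}{\beta^2+2\alpha x}\Big)\le-c\sin\omega,\qquad x=1-\cos\omega.$$

On $[\omega_*,\pi)$, Lemma 1(ii) gives $\operatorname{Im}G_s^*=O(\varepsilon\sin\omega)$. Hence $\operatorname{Im}G^*<0$ there.

It follows that no root lies on the unit circle when $a>S_*$. As $a\to\infty$, the roots tend to the open-loop poles, and the one near 1 is $1-\Gamma(0)/a+o(1/a)$. By continuity, all roots are inside the circle for every $a>S_*$. □

### 3.3 The Ripple Size Bounds the Required Ramp

Define

$$\rho(D)=\sqrt{1+DD'}-1.$$

**Theorem 2.** *Assume (H). For every $D\in(0,1)$,*

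$$\rho(D)\,S_*<R(D)<2DD'\,S_*, \tag{6}$$

*and the same holds with $S_f$ in place of $S_*$. For each $D$, neither constant can be improved within the class (1).*

*Proof.* Put $\theta=\rho(D)/2$, so that $\theta+\theta^2=DD'/4$. Let

$$t_1=D/2-\theta\in(0,D),\qquad t_2=t_1+1/2\in(D,1).$$

These instants do not depend on the poles, so lower bounds for single poles can be added. For a single pole, put $u=p/4$ and $\phi=\tanh2u$. Solving $\dot\xi^0=p(q^0-\xi^0)$ gives

$$\int_{t_1}^{t_2}(\xi^0-D)\,dt=\theta+\frac1p\Big(1-e^{p\theta}\,\frac{\cosh((2D-1)u)}{\cosh u}\Big). \tag{7}$$

By concavity of $\tanh$,

$$\ln\frac{\cosh u}{\cosh((2D-1)u)}=\int_{|2D-1|u}^u\tanh x\,dx\ge2DD'u\tanh u\ge(\theta+\theta^2)p\phi+cDD'.$$

The last step uses $2\tanh u>\tanh2u$. Let $X=\theta p(1-\phi)$. Since $\frac p2(1-\phi)^2\le\frac p2(1-\phi^2)\le\phi$,

$$p\theta-\ln(1+X)\le p\theta-X+X^2/2\le(\theta+\theta^2)p\phi.$$

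Therefore (7) is at least

$$\theta+\frac{1-(1+X)e^{-cDD'}}{p}\ge\theta\phi+c'DD'$$

for some $c'>0$. Summing over the poles and using (4),

$$R(D)\ge y^0(t_1)-y^0(t_2)\ge\rho(D)S_f+(c-C\varepsilon)DD'.$$

For the upper bound, $\xi^0-D$ is the circular convolution of $q^0-D$ with the probability density $pe^{-pt}/\beta$ on $[0,1]$. Subtracting the minimum $p/(e^p-1)$ of this density does not change the convolution. Since $\int_0^1|q^0-D|=2DD'$,

$$\frac12\int_0^1|\xi^0-D|\,dt\le DD'\Big(1-\frac p{e^p-1}\Big)\le DD'(\phi-c).$$

The last step is the inequality $\tanh(p/2)<p/2$. Hence

$$R(D)\le\frac12\int_0^1|\dot y^0|\,dt\le2DD'S_f-(c-C\varepsilon)DD'.$$

Both bounds pass from $S_f$ to $S_*$, because $S_*-S_f=O(\varepsilon)$ and $\rho(D)\le DD'/2$.

For sharpness, first let $\varepsilon\to0$. A single pole $p\to\infty$ gives $R\to DD'$ and $S_f\to1/2$, which approaches the upper constant.

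For the lower constant, take poles $\eta$ and $1/\eta$ with weights $1-\theta\eta$ and $\theta\eta$, and let $\eta\to0$. Then $S_f/\eta\to1/4+\theta/2$. Also, $-\dot y^0/\eta$ converges in $L^1$ to $D'(t-t_1)$ on $(0,D)$ and to $D(t_2-t)$ on $(D,1)$. Thus $R/\eta\to DD'/8+\theta^2/2$, and $R/S_f\to2\theta=\rho(D)$. □

## 4 Large-Signal Analysis

**Theorem 3.** *Assume (H).*

(a) *Suppose every $\omega_i\ge\omega_s$. The $T$-periodic orbit is globally asymptotically stable at every duty cycle if and only if $m\ge S_*$.*

(b) *For arbitrary poles $\omega_i$, the orbit with duty cycle $D$ is globally asymptotically stable if $m\ge1+D$.*

Necessity in (a) follows from Theorem 1. Sufficiency is proved in Sections 4.1–4.4.

### 4.1 Exact Switching Model

Let $E_n=md_n-y(n+d_n)$. This number is zero if $0<d_n<1$, nonnegative if $d_n=0$, and nonpositive if $d_n=1$. Hence

$$(d_n-d)E_n\le0\quad\text{for all }d\in[0,1]. \tag{8}$$

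Put $\delta_n=d_n-D$, and set $\delta_n=0$ for $n<0$. By superposition,

$$E_n=e_n+y_{\rm in}(n+d_n),\qquad e_n=m\delta_n+y^0(D)-y^0(d_n)+\big(g*(q-q^0)\big)(n+d_n). \tag{9}$$

Here $y_{\rm in}$ is due to the initial state. It is a constant plus exponentially decaying terms.

In Sections 4.1–4.3, $\delta$ is *any* finitely supported sequence with $D+\delta_n\in[0,1]$, and $e_n$ is defined by (9). Unmarked sums are over $n\in\mathbb Z$. Write $(g\star\delta)_n=\sum_{l\ge1}g(l)\delta_{n-l}$ and

$$\Delta_n=\delta_{n+1}-\delta_n,\qquad\mu_n=\frac{\delta_n+\delta_{n+1}}2,\qquad\mathcal N=\sum\big(\mu_n^2+|\Delta_n|^3+DD'\Delta_n^2\big).$$

Since $\delta_n=\mu_n-\Delta_n/2$ and $|\mu_n|,|\Delta_n|\le1$,

$$\sum\big(|\delta_n|^3+DD'\delta_n^2\big)\le C\mathcal N. \tag{10}$$

Split $e_n=e_n^f-e_n^s$ according to $g=g_f-g_s$, with $m\delta_n$ included in $e_n^f$.

For a single pole, the fast part of $-y$ is $\int(q-D)\,dt-\xi/p$ plus a constant. Therefore

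$$e_n^f=(m+D')\delta_n+\sum_{l\ge1}\delta_{n-l}-\frac{\xi(n+d_n)-W(D)}p. \tag{11}$$

Adding the responses to all pulses gives

$$\xi(n+d_n)=W(d_n)+\sum_{l\ge1}\alpha^l\big(e^{-p(\delta_n-\delta_{n-l})}-1\big).$$

With $r(x)=(e^{-px}-1+px)/p\ge0$, (11) becomes

$$e_n^f=m\delta_n+(g_f\star\delta)_n+\int_D^{d_n}(W(x)-D)\,dx-\sum_{l\ge1}\alpha^lr(\delta_n-\delta_{n-l}). \tag{12}$$

For several poles, $e_n^f$ is the weighted mean of these expressions.

The pulse in cycle $n-l$ contributes $\int_0^{\delta_{n-l}}g_s(l+\delta_n-\tau)\,d\tau$ to $e_n^s$. Taylor expansion of $g_s$ at $l$ gives

$$e_n^s=(g_s\star\delta)_n+\delta_n(b\star\delta)_n-\tfrac12(b\star\delta^2)_n+\varrho_n, \tag{13}$$

$$|\varrho_n|\le C\varepsilon DD'|\delta_n|+\sum_{l\ge0}a_l\delta_{n-l}^2,\qquad a_l\ge0,\quad\sum_la_l\le C\varepsilon.$$

The first term in this bound is the slow ripple from (4). The others are the Taylor remainders and the present pulse, bounded by Lemma 1(i).

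### 4.2 An Inequality for the Fast Part

Define $\mathcal P_m=-\sum\Delta_ne_n^f$. The ramp contributes $\frac m2\sum\Delta_n^2$, so $\mathcal P_m$ increases with $m$.

**Lemma 2.** *There is $c>0$, independent of $D$ and $\delta$, such that $\mathcal P_m\ge c\mathcal N$ in each of these cases:*

(a) *every $p_i\ge2\pi$ and $m\ge S_f$;*

(b) $m\ge1+D-c$.

*Proof.* The ramp can be divided among the poles, so it suffices to treat one pole.

(a) Let $m=\frac12\tanh(p/2)=\beta/(2+2\alpha)$. Note that $\alpha<0.00187$. Write $\mathcal P_m=\mathcal P^{(1)}+\mathcal P^{(2)}+\mathcal P^{(3)}$ for the contributions of the linear terms, the integral and the last sum in (12).

*Linear terms.* With $x=1-\cos\omega$, the quadratic form $\mathcal P^{(1)}$ has the symbol

$$\ell(x)=mx+\operatorname{Re}\frac{\beta}{e^{j\omega}-\alpha}=1+mx-\frac{(1+\alpha)x}{\beta^2+2\alpha x}.$$

This function is convex, with $\ell(2)=0$ and

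$$-2\ell'(2)=\frac{2\beta^2}{(1+\alpha)^3}-\frac\beta{1+\alpha}\ge1-10\alpha>0.98.$$

Hence $\ell\ge0.98\cos^2(\omega/2)$, and Parseval's identity gives $\mathcal P^{(1)}\ge0.98\sum\mu_n^2$.

*The integral.* Apply Taylor's formula between $d_n$ and $d_{n+1}$ to a second primitive of $W-D$. The increments of this primitive sum to zero, so

$$\mathcal P^{(2)}=\sum\Big(\frac{\mu_n\Delta_n^2}2-\frac{\Delta_n^3}{12}+\Delta_n^2I_n\Big),\qquad I_n=\int_0^1\kappa(d_n+\tau\Delta_n)(1-\tau)\,d\tau.$$

Since $\kappa$ is concave and nonnegative, $\kappa(d+x\tau)\ge x\kappa(\tau)$ for $x,\tau\in[0,1]$ and $0\le d\le1-x$. Also, $\kappa(\tau)\ge1-e^{-p\tau}-\tau$. For a rising step ($\Delta_n>0$), this gives

$$I_n\ge|\Delta_n|\int_0^1\kappa(\tau)(1-\tau)\,d\tau\ge|\Delta_n|\Big(\frac13-\frac1p+\frac\beta{p^2}\Big)\ge0.199|\Delta_n|.$$

For a falling step,

$$I_n\ge|\Delta_n|\int_0^1\kappa(\tau)\tau\,d\tau\ge|\Delta_n|\Big(\frac16-\frac1{p^2}\Big)\ge0.141|\Delta_n|.$$

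Both brackets increase with $p$ and were evaluated at $2\pi$. Completing the square gives $0.95\mu_n^2+\mu_n\Delta_n^2/2\ge-0.066|\Delta_n|^3$. Therefore

$$\mathcal P^{(1)}+\mathcal P^{(2)}\ge0.03\sum\mu_n^2+0.049\sum_{\Delta_n>0}|\Delta_n|^3+0.158\sum_{\Delta_n<0}|\Delta_n|^3. \tag{14}$$

*The last sum.* In $\mathcal P^{(3)}=\sum_n\sum_{l\ge1}\alpha^l\Delta_nr(\delta_n-\delta_{n-l})$, only terms with $\Delta_n<0$ can be negative. For $x>0$, the ratio $r(-x)/x^2$ is increasing, and $r(x)\le px^2/2\le r(-x)$. Hence

$$\alpha r(x)\le x^2/p\quad(|x|\le1),\qquad\alpha r(x)\le0.3x^2/p\quad(|x|\le2/3).$$

The second bound uses $\frac94e^{-p/3}<0.3$. The negative terms are of three kinds.

1. For $l\ge2$, $\delta_n-\delta_{n-l}$ is a sum of $l$ steps. By Hölder's inequality, these terms total at most $p^{-1}\sum_{l\ge2}l^2\alpha^{l-1}\sum|\Delta_n|^3\le0.002\sum|\Delta_n|^3$ in magnitude.
2. For $l=1$ and $\Delta_{n-1}\ge0$, they total at most $\frac{\alpha p}2\sum|\Delta_n|^3\le0.006\sum|\Delta_n|^3$.
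3. For $l=1$ with $\Delta_{n-1}=-x<0$ and $\Delta_n=-x'<0$, one has $x+x'\le1$. If $x'\le x/2$, the magnitude is at most $0.5x^3/p$. Otherwise $x<2/3$, and it is at most $0.3x^2x'/p\le(0.2x^3+0.1x'^3)/p$. Since $0.6/p<0.096$, these terms total at most $0.096\sum_{\Delta_n<0}|\Delta_n|^3$.

Together with (14), this gives

$$\mathcal P_m\ge0.03\sum\big(\mu_n^2+|\Delta_n|^3\big).$$

One also has $I_n\ge\kappa(D)/2-C(|\mu_n|+|\Delta_n|)$. Using this bound for $I_n$ instead gives

$$\mathcal P_m\ge cDD'\sum\Delta_n^2-C\sum\big(\mu_n^2+|\Delta_n|^3\big).$$

A convex combination of the two inequalities proves (a).

(b) Put

$$x_n=\frac{1-\xi(n)}p\in[0,1/p],\qquad\chi_n=\frac{e^{-pD}-e^{-pd_n}}p,\qquad\psi_n=\frac{e^{-pD'}-e^{-p(1-d_n)}}p.$$

Since $1-\xi(n+d_n)=px_ne^{-pd_n}$, summation by parts in (11) gives

$$\mathcal P_m=\frac{m-D}2\sum\Delta_n^2+\sum\delta_n^2-\sum x_ne^{-pd_n}\Delta_n.$$

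By Taylor's formula, $e^{-pd_n}\Delta_n\le\chi_{n+1}-\chi_n+p\Delta_n^2/2$. Hence

$$\mathcal P_m\ge\frac{m-1-D}2\sum\Delta_n^2+\sum\delta_n^2+\sum\chi_{n+1}(x_{n+1}-x_n).$$

The filter equation is $x_{n+1}=\alpha x_n+\psi_n+\text{constant}$. Thus $x_{n+1}-x_n$ is the response to $\psi$ of $(z-1)/(z-\alpha)$, whose $\ell^2$ gain is $2/(1+\alpha)$. Concavity of $1-e^{-pd}$ gives $|\chi_n|\le\sigma(pD)|\delta_n|$ and $|\psi_n|\le\sigma(pD')|\delta_n|$. By (3), the magnitude of the last sum is at most

$$\frac{2\sigma(p)}{1+\alpha}\sum\delta_n^2=\frac{\tanh(p/2)}{p/2}\sum\delta_n^2.$$

This factor is less than one. Since $\sum\Delta_n^2\le4\sum\delta_n^2$ and $\mathcal N\le6\sum\delta_n^2$, (b) follows. □

### 4.3 A Frequency Inequality for the Slow Part

Let $\gamma=e^{-\varepsilon\omega_z}$ and $m_f=m-S_*+S_f$. Define

$$M_1(z)=\frac{1-z^{-1}}{1-\gamma z^{-1}},\qquad M(z)=1-z^{-1}+\sqrt\varepsilon\,M_1(z),\qquad B(z)=\sum_{l\ge1}b(l)z^{-l}.$$

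The factor $M_1$ approximately cancels the PI stage, so that the passivity of the load can be used. On the unit circle, $\operatorname{Re}M_1\ge0$.

**Lemma 3.** *Let $K,\eta>0$. If $\varepsilon$ is small enough, then for all $m\ge S_*$ and $z=e^{j\omega}$,*

$$\operatorname{Re}\big[M(m+G^*)\big]-\operatorname{Re}\big[(1-z^{-1})(m_f+G_f^*)\big]\ge\big(K|B|^2-\eta\big)\cos^2\frac\omega2. \tag{15}$$

*Proof.* The left side is nondecreasing in $m$, so take $m=S_*$. It then equals

$$\operatorname{Re}\big[(1-z^{-1})(S_*-S_f-G_s^*)\big]+\sqrt\varepsilon\,\operatorname{Re}\big[M_1(S_*+G^*)\big]. \tag{16}$$

By symmetry, assume $0\le\omega\le\pi$, and put $\nu=\omega/\varepsilon$. By Lemma 1(i), the coefficients of $B$ and of $(1-z^{-1})G_s^*$ have bounded $\ell^1$ norm and total variation $O(\varepsilon)$. Both functions are therefore $O(1/(1+\nu))$.

Suppose $\omega\ge\pi/2$. The function (16) vanishes at $\pi$ by (5), and is even about $\pi$. Its second derivative is $O(\sqrt\varepsilon)$ by Lemma 1(ii). Hence it is $O(\sqrt\varepsilon)\cos^2(\omega/2)$. Since $B=O(\varepsilon)$ in this range, (15) follows.

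Suppose $\omega\le\pi/2$. Then $1/(1-\gamma z^{-1})=1/(\varepsilon\omega_z+j\omega)+O(1)$, and Lemma 1(iii) gives $M_1G^*=Y(j\nu)/\varepsilon+O(1)$. Thus (16) minus $K|B|^2$ is at least

$$\frac{\operatorname{Re}Y(j\nu)}{\sqrt\varepsilon}-\frac{C(1+K)}{1+\nu}-C\sqrt\varepsilon.$$

Choose $\nu_0$ so that the second term has magnitude at most $\eta/4$ for $\nu\ge\nu_0$. On $[0,\nu_0]$, $\operatorname{Re}Y$ has a positive minimum, so the first term dominates for small $\varepsilon$. The expression is then at least $-\eta/2$ for all $\nu$. Since $\cos^2(\omega/2)\ge1/2$, (15) follows. □

### 4.4 Proof of Global Stability

In both cases of Theorem 3, $m\ge S_*$. Lemma 2 applies with the slope $m_f$, since $m_f\ge S_f$ and $m_f=m+O(\varepsilon)$. Write its conclusion as $\mathcal P_{m_f}\ge c_0\mathcal N$.

For finitely supported $\delta$, define $V_n=\delta_n+\sqrt\varepsilon\sum_{l\ge0}\gamma^l\delta_{n+l}$ and

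$$v_n=V_n-V_{n+1}=-\Delta_n+\sqrt\varepsilon\Big(\delta_n-(1-\gamma)\sum_{l\ge1}\gamma^{l-1}\delta_{n+l}\Big). \tag{17}$$

The first goal is

$$\sum v_ne_n\ge\frac{c_0}2\,\mathcal N. \tag{18}$$

Insert (12) and (13). The linear terms give the quadratic form with symbol $\operatorname{Re}[M(m+G^*)]$. The other terms are estimated by Hölder's and Young's inequalities, together with (10).

1. The last two terms of (12), and the quadratic terms of (13), are bounded by $CDD'|\delta_n|$ plus a convolution of $\delta^2$ with a sequence of bounded $\ell^1$ norm. Paired with the $\sqrt\varepsilon$ part of $v_n$, they give $O(\sqrt\varepsilon)\mathcal N$.
2. The remainder in (13) gives $\sum v_n\varrho_n=O(\varepsilon)\mathcal N$.
3. Summation by parts gives $\sum\Delta_n(b\star\delta^2)_n=O(\varepsilon)\mathcal N$, because $b$ has total variation $O(\varepsilon)$.
4. Put $u=b\star\delta$. Use $-2\Delta_n\delta_n=\Delta_n^2+\delta_n^2-\delta_{n+1}^2$ and $u_n=(b\star\mu)_n-(u_{n+1}-u_n)/2$. The same variation bound gives
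$$-\sum\Delta_n\delta_nu_n=\frac12\sum(b\star\mu)_n\Delta_n^2+O(\varepsilon)\mathcal N.$$
The magnitude of the first term on the right is at most $K\sum(b\star\mu)_n^2+\mathcal N/(16K)$, for any $K>0$.

The only nonlinear terms left are the last two terms of (12), paired with $-\Delta_n$. These are exactly the nonlinear terms of $\mathcal P_{m_f}$. Lemma 3 and Parseval's identity therefore give

$$\sum v_ne_n\ge\mathcal P_{m_f}-\Big(\eta+\frac1{16K}+C\sqrt\varepsilon\Big)\mathcal N.$$

Choose $\eta=c_0/8$ and $K=1/c_0$, and then take $\varepsilon$ small. This proves (18), uniformly in $D$ and $m$.

Now take a trajectory from any initial state. Keep $\delta_0,\dots,\delta_N$ and replace all later values by zero. By causality, $e_0,\dots,e_N$ are unchanged. Also, $e_n=0$ for $n<0$ and $v_n=0$ for $n>N$.

Each of the two terms in (17) is a positive multiple of $d_n-d$ for some $d\in[0,1]$. Hence $v_nE_n\le0$ for $0\le n\le N$, by (8). From (9) and (18),

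$$\frac{c_0}2\,\mathcal N\le-\sum_{n=0}^Nv_n\,y_{\rm in}(n+d_n).$$

The right side is bounded independently of $N$. Indeed, the constant part of $y_{\rm in}$ multiplies $V_0$, and $|V_0|\le1+\sqrt\varepsilon/(1-\gamma)$. The rest of $y_{\rm in}$ decays exponentially, and $v_n$ is bounded. By (10), $\sum_{n\ge0}|\delta_n|^3<\infty$. Therefore $d_n\to D$.

Every stable mode of the circuit then converges to its periodic solution. For large $n$ the duty cycle is unsaturated, so $y(n+d_n)=md_n\to y^0(D)$. The integrator mode appears in $y$, and its deviation changes by at most a constant times $|\delta_n|$ in cycle $n$. Hence it also converges. The orbit attracts every trajectory, and it is stable by Theorem 1. □

Theorems 1–3 combine into a test that needs one waveform.

**Corollary.** *Assume (H), and let $R(D)$ be the ripple size at any one duty cycle $D$.*

(i) *If $R(D)/V_h\le\rho(D)$, the converter is locally stable at every duty cycle. If also every $\omega_i\ge\omega_s$, it is globally stable at every duty cycle.*

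(ii) *If $R(D)/V_h\le\frac14\rho(D)\tanh(\pi\min_i\omega_i/\omega_s)$, it is globally stable at every duty cycle.*

(iii) *If $R(D)/V_h\ge2DD'$, it is unstable at some duty cycle.*

*Proof.* By Theorem 2, the three conditions imply $m>S_*$, $m>2$ and $m<S_*$, respectively. □

## 5 Illustrative Examples

All examples have one pole, $p=2\pi\omega_p/\omega_s$, and assume (H).

**Example 1.** (*The unstable window is consistent with the ripple test.*) As $\varepsilon\to0$, the S plot tends to $\frac12\tanh(p/2)-\kappa(D)$. At a fixed duty cycle, this can rise and then fall with $p$, which produces the window found in [4]. Its supremum over $D$ is $\frac12\tanh(p/2)$, which only rises. Above the window, the instability has moved to other duty cycles.

At $D=1/2$, the limiting ripple is $p^{-1}\ln\cosh(p/4)$. The critical ratio $R/S_*$ tends to 0.195 for $\omega_p=\omega_s/2$, and to 0.294 for $\omega_p=\omega_s$. Both lie between the bounds of (6), which are $(\sqrt5-2)/2\approx0.118$ and $1/2$. □

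**Example 2.** (*Comparison with earlier guidelines.*) Let $\omega_p=\omega_s$. Applied at all duty cycles, the guideline of [2], as stated in [4, Eq. (16)], requires a ramp slope of $k$. By Theorem 3(a), the least slope for global stability tends to $0.498k$, about half as much.

The first-harmonic guideline [4, Eq. (15)] requires only $k/\pi\approx0.318k$. By Theorem 1, this slope leaves the converter unstable near both ends of the duty cycle range. □

**Example 3.** (*A low pole allows an oscillation that the S plot misses.*) Let $D$ be small, and consider the repeating duty cycles $(3D,0,0)$. Their mean is $D$, so the linear circuit has a $3T$-periodic response. Choose its integrator constant so that $y(3D)=3mD$. Since $\dot y=O(D)$, this is the first crossing in the first cycle.

On $[3D,3]$, one has $\xi(t)=3Dpe^{-pt}/(1-\alpha^3)+O(D^2)$. The slow part of $\dot y$ is $O(\varepsilon D)$, as in (4). Hence

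$$\frac{y(l)}{3D}=m-\Big(\frac{1-\alpha^l}{1-\alpha^3}-\frac l3\Big)+O(\varepsilon+D),\qquad l=1,2.$$

The smaller of the two brackets is

$$S_3=\frac13-\frac{\alpha^2}{1+\alpha+\alpha^2}.$$

For fixed $m\in(0,S_3)$ and small $\varepsilon$ and $D$, both $y(1)$ and $y(2)$ are negative. Both pulses are then skipped, so this response is an orbit of the converter. Moreover,

$$S_3-S_f=\frac{(1-\alpha)(\alpha^2+3\alpha-1)}{6(1+\alpha)(1+\alpha+\alpha^2)}.$$

This is positive for $\alpha>(\sqrt{13}-3)/2$, and so for $\omega_p\le0.19\omega_s$. Fix $m\in(S_f,S_3)$ and take $\varepsilon$ small. The converter is locally stable at every duty cycle, yet a $3T$-periodic orbit coexists at small $D$. Theorem 3(a) therefore needs a lower bound on the poles. □

## 6 Conclusion

Under (H), the ripple size of an ACMC buck converter gives sharp upper and lower bounds on the ramp needed over the whole duty cycle range. The bounds hold for every compensator (1) and every load of Section 2. For compensator poles at or above the switching frequency, the ramp that removes PDB at all duty cycles also gives convergence from every initial state.

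Two matters are not settled. The bound $T_0$ is not evaluated, so the theorems do not by themselves certify a given numerical design. Also, the exact global boundary is not determined for poles below $\omega_s$. Over the whole duty cycle range it lies between $S_*$ and 2, and Example 3 shows that it can exceed $S_*$.

The results suggest a design procedure for converters satisfying (H). First, place the compensator poles at or above $\omega_s$. Next, keep the ripple of $y$ at 50% duty cycle below 11.8% of the ramp amplitude. If the smallest possible ramp is wanted, compute $S_*$ from (5) or measure it at half the switching frequency. Either choice gives global stability at every duty cycle.
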